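\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\T}{^{\mathbb{T}}}
\newcommand{\Os}{\Omega_{\rm s}}
\newcommand{\Od}{\Omega_{\rm ds}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\Diag}{{\rm Diag}}

\title{Sharp calmness moduli of rank constraint systems on stochastic matrices and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how far an $n\times n$ doubly stochastic matrix can be from the doubly stochastic matrices of rank at most $r$, relative to its singular values beyond the $r$th. When these are measured by their sum, the best constant has order $\sqrt n$ for all $2\le r<n$. When they are measured by the Eckart--Young error, it has order $\sqrt n$ for $r=2$, order $n^{3/5}r^{1/10}$ for $3\le r\le n^{1/4}$, and order $\sqrt{r(n-r)}$ for all other $r\ge3$. For row stochastic matrices both constants have order $n$. As applications, we obtain thresholds of optimal order above which the DC rank penalty has no infeasible local minimizer, and we show that alternating projections converge linearly from every starting point. For doubly stochastic matrices and fixed $r\ge3$, the worst-case contraction factor is $1-\Theta(n^{-6/5})$.
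\end{abstract}

\noindent{\bf AMS:} 90C31; 90C26; 15B51; 65F55

\section{Introduction}\label{sec1}

Let $e\in\mathbb{R}^n$ be the vector of ones, and let $\Omega$ be one of the polytopes
\[
\Os:=\{X\in\mathbb{R}^{n\times n}_+\,|\,Xe=e\},\qquad \Od:=\{X\in\Os\,|\,X\T e=e\}
\]
of row stochastic and doubly stochastic matrices. For an integer $2\le r\le n-1$, write $\Lambda_r:=\{X\,|\,\rank(X)\le r\}$ and $\Gamma_r:=\Omega\cap\Lambda_r$. Problems of the form
\begin{equation}\label{prob}
\min\big\{f(X)\ |\ X\in\Gamma_r\big\}
\end{equation}
occur in the estimation of Markov chains \cite{LWZ} and in clustering \cite{YCO}. Following Gao and Sun \cite{GS}, one often replaces \eqref{prob} by the difference-of-convex (DC) penalized problem
\begin{equation}\label{pen}
\min_{X\in\Omega}\big\{f(X)+\rho\,\theta_r(X)\big\},\qquad \theta_r(X):=\|X\|_*-\|X\|_{(r)}=\sum_{i>r}\sigma_i(X).
\end{equation}

Qian, Pan and Liu \cite[Examples 3.6 and 3.7]{QPL} proved for both polytopes that the mapping $\mathcal{S}_r(\tau):=\{X\in\Omega\,|\,\theta_r(X)=\tau\}$ is calm at $0$, by verifying the criterion
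\begin{equation}\label{crit}
[-\mathcal{N}_\Omega(X)]\cap\mathcal{N}_{\Lambda_r}(X)=\{0\}\quad{\rm for\ all}\ X\in\Gamma_r.
\end{equation}
By compactness, there are then smallest constants $\kappa_*=\kappa_*(\Omega,r)$ and $\kappa_F=\kappa_F(\Omega,r)$ such that
\begin{equation}\label{moduli}
\dist(X,\Gamma_r)\le\kappa_*\,\theta_r(X)\quad{\rm and}\quad\dist(X,\Gamma_r)\le\kappa_F\,\dist(X,\Lambda_r)\quad{\rm for\ all}\ X\in\Omega,
\end{equation}
where distances are taken in the Frobenius norm. That argument does not estimate these moduli. We ask how they grow with $n$ and $r$.

One motivation is that $\kappa_*$, the global calmness modulus of $\mathcal{S}_r$, dictates the choice of $\rho$ in \eqref{pen}. Another is that $\kappa_F$ is the largest factor by which the error of the truncated singular value decomposition (SVD) must grow if the approximation is required to remain stochastic or doubly stochastic. It also governs the speed of alternating projections.

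The closest quantitative work is that of Bi and Pan \cite{BP}, who obtained explicit upper bounds for norm balls, density matrices and correlation matrices by rescaling the truncated SVD. Their results do not cover $\Os$ or $\Od$. The analogous repair for $\Od$, mixing the truncated SVD with $ee\T/n$, gives the bound $1+n\sqrt{r-1}$ for both moduli. Wang, Xiao and Liu \cite{WXL} recently gave an exact smooth penalty for rank constraints coupled with equalities, a setting that does not include nonnegativity. As for algorithms, \eqref{crit} yields local linear convergence of alternating projections and their proximal variants \cite{LLM,ABRS,Luke}, and such methods have been studied for nonnegative low-rank approximation in \cite{SN,Bud}. We know of no earlier determination of the order of either modulus, and of no global convergence rate for these two polytopes.

Our main contribution is Theorem \ref{main}, which gives the order of both moduli for all $n$ and $r$. Two of its conclusions seem unexpected. Adding the column sum constraints lowers $\kappa_*$ from order $n$ to order $\sqrt n$. Moreover, $\kappa_F(\Od,r)$ jumps from order $n^{1/2}$ to order $n^{3/5}$ between $r=2$ and $r=3$, and it changes regime again at $r=n^{1/4}$. The upper bounds start from an observation used in \cite{QPL}: if $N$ is a multiplier of the constraint $X\ge0$, then $NX\T$ is nonnegative with zero diagonal. We develop this into norm estimates for $N$.

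These estimates hold on all of $\Omega$, whereas \eqref{crit} concerns only $\Gamma_r$. This leads to our second contribution, in Section \ref{sec4}: above a threshold of optimal order, \eqref{pen} has no infeasible local minimizer, and alternating projections converge globally at a rate whose order we identify.

\section{Notation and preliminaries}\label{sec2}

We write $e_i$ for the coordinate vectors, $J:=ee\T$ and $P:=I-J/n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, while $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(r)}$ are the Frobenius, nuclear and Ky Fan $r$-norms. Inequalities between matrices are entrywise, $\circ$ is the entrywise product, and $\Pi_\Omega$ is the projection onto $\Omega$. All constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute. From the definitions,
\begin{equation}\label{trivial}
\max\{1,\kappa_*\}\le\kappa_F\le\sqrt{n-r}\,\kappa_*.
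\end{equation}

\subsection{Normal and tangent cones}

For $X\in\Od$, the normal cone is given by
\begin{equation}\label{ncone}
-\mathcal{N}_{\Od}(X)=\{N+ye\T+ew\T\,|\,N\ge0,\ N\circ X=0,\ y,w\in\mathbb{R}^n\}.
\end{equation}
For $\Os$ the same formula holds with $w=0$. Near a matrix $X$ of rank $r$, the set $\Lambda_r$ is a smooth manifold with tangent and normal spaces
\[
\mathcal{T}(X)=\{AX+XB\,|\,A,B\in\mathbb{R}^{n\times n}\},\qquad\mathcal{T}(X)^\perp=\{H\,|\,HX\T=0,\ H\T X=0\}.
\]
All our lower bounds come from the following test.

\begin{lemma}\label{test}
Let $\Xb\in\Omega$ have rank $r$, and let $H\in\mathcal{T}(\Xb)^\perp$ and $Q\in-\mathcal{N}_\Omega(\Xb)$. Suppose that $\Xb+\varepsilon D\in\Omega$ for all small $\varepsilon>0$, that $\langle Q,D\rangle=0$, and that $D-E\in\mathcal{T}(\Xb)$. Then
\[
\langle H,E\rangle\le\|H-Q\|_F\min\big\{\kappa_*\|E\|_*,\ \kappa_F\|E\|_F\big\}.
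\]
\end{lemma}
\begin{proof}
Denote the minimum by $\zeta$ and write $D-E=A\Xb+\Xb B$. Then
\[
X_\varepsilon:=\Xb+\varepsilon D=(I+\varepsilon A)\Xb(I+\varepsilon B)+\varepsilon E+o(\varepsilon).
\]
Let $Y_\varepsilon$ be a point of $\Gamma_r$ nearest to $X_\varepsilon$. Since $\theta_r$ is the nuclear norm distance to $\Lambda_r$ \cite{Mirsky}, \eqref{moduli} gives $\|X_\varepsilon-Y_\varepsilon\|_F\le\varepsilon\zeta+o(\varepsilon)$. Also $\|Y_\varepsilon-\Xb\|_F\le2\varepsilon\|D\|_F$ and $Y_\varepsilon\in\Lambda_r$, so $\langle H,Y_\varepsilon-\Xb\rangle=o(\varepsilon)$. Hence
\[
\langle H-Q,X_\varepsilon-Y_\varepsilon\rangle=\varepsilon\langle H,D\rangle+\langle Q,Y_\varepsilon-\Xb\rangle+o(\varepsilon)\ge\varepsilon\langle H,E\rangle+o(\varepsilon).
\]
Apply the Cauchy--Schwarz inequality, divide by $\varepsilon$ and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Truncations and alternating projections}

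An SVD $X=\sum_i\sigma_iu_iv_i\T$ of $X\in\Omega$, with $\sigma_1\ge\dots\ge\sigma_n$, is called a \emph{Perron SVD} if $v_1\ge0$ when $\Omega=\Os$, and if $u_1=v_1=e/\sqrt n$ when $\Omega=\Od$. One always exists, by the Perron--Frobenius theorem and the fact that $\|X\|=1$ on $\Od$. Up to signs, this is a restriction only when $\sigma_1$ is multiple. Given a Perron SVD, put
\[
[X]_r:=\sum_{i\le r}\sigma_iu_iv_i\T,\qquad W_r(X):=\sum_{i\le r}u_iv_i\T,\qquad X^+:=\Pi_\Omega([X]_r).
\]
Our results hold for every choice of Perron SVD. We call $H$ \emph{admissible at} $X$ if $HX\T$ and $H\T X$ are symmetric positive semidefinite and $Hv_1=H\T u_1=0$. For instance, $X-[X]_r$ is admissible at $X$.

Write $\phi(X):=\dist(X,\Lambda_r)=\|X-[X]_r\|_F$. Since $\Omega$ is convex,
\begin{equation}\label{decrease}
\phi(X)^2\ge\|X^+-[X]_r\|_F^2+\|X-X^+\|_F^2\ge\phi(X^+)^2+\|X-X^+\|_F^2.
\end{equation}
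The next lemma is the usual finite length argument (cf.\ \cite{ABRS}).

\begin{lemma}\label{length}
Let $\lambda\in(0,1]$ be such that $\phi(X^+)^2\le(1-\lambda)\phi(X)^2$ for all $X\in\Omega$. Then every sequence $X^{k+1}=(X^k)^+$ in $\Omega$ converges to some $X^\infty\in\Gamma_r$, and $\|X^k-X^\infty\|_F\le2\lambda^{-1/2}\phi(X^k)$. In particular, $\kappa_F\le2\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\phi_k=\phi(X^k)$. If $\phi_k=0$, the sequence is constant from then on. Otherwise, by \eqref{decrease},
\[
\|X^k-X^{k+1}\|_F\le(\phi_k^2-\phi_{k+1}^2)^{1/2}\le\frac{\phi_k^2-\phi_{k+1}^2}{\sqrt\lambda\,\phi_k}\le\frac{2(\phi_k-\phi_{k+1})}{\sqrt\lambda}.
\]
Sum these inequalities and use $\phi_k\to0$.
\end{proof}

\section{Calmness moduli and examples}\label{sec3}

Define
\[
\Phi(n,r):=\begin{cases}n^{3/5}r^{1/10}&{\rm if}\ r\le n^{1/4},\\ \sqrt{r(n-r)}&{\rm if}\ r>n^{1/4}.\end{cases}
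\]

\begin{theorem}\label{main}
Uniformly for $2\le r\le n-1$, the following statements hold:
\begin{itemize}
\item[(i)] $\kappa_*(\Od,r)\asymp\sqrt n$;
\item[(ii)] $\kappa_F(\Od,2)\asymp\sqrt n$, and $\kappa_F(\Od,r)\asymp\Phi(n,r)$ for $r\ge3$;
\item[(iii)] $\kappa_*(\Os,r)\asymp\kappa_F(\Os,r)\asymp n$.
\end{itemize}
\end{theorem}

We prove the upper bounds in Section \ref{sec3.1} and give matching examples in Section \ref{sec3.2}.

\subsection{Upper bounds for the moduli}\label{sec3.1}

The following estimate is the core of the argument. Its proof groups the rows and columns of $X$ according to their Euclidean norms.

\begin{lemma}\label{key}
Let $X\in\Od$ have Euclidean row norms $s_i$ and column norms $t_j$, and let $F:=\|X\|_F$. Let $\ell>0$, and let $V$ be a matrix with $\|V\|\le\ell$ whose $i$th row and $j$th column have norms at most $2\ell s_i$ and $2\ell t_j$. Suppose that $N\ge0$ and $G$ satisfy, for all $i,k$,
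\begin{equation}\label{four}
\begin{aligned}
(NX\T)_{ik}&\le(e_i-e_k)\T GV\T(e_i-e_k),\\
(N\T X)_{ik}&\le(e_i-e_k)\T G\T V(e_i-e_k).
\end{aligned}
\end{equation}
Then, with $\mu:=2\ell\|G\|_F$,
\[
\|N\|\le8\sqrt n\,\mu\qquad{\rm and}\qquad\|N\|_F\le9\big(\sqrt n\,F+n^{3/5}F^{1/5}\big)\mu.
\]
\end{lemma}
\begin{proof}
If $G=0$, then $NX\T=0$, so $Ne=0$ and $N=0$. Otherwise we scale $N$ and $G$ so that $\mu=1$. Note that $n^{-1/2}\le s_i,t_j\le1$ and $1\le F\le\sqrt n$.

\medskip\noindent{\bf Step 1: single rows and columns.}
Let $g_i:=2\ell\|G\T e_i\|$ and $d_i:=s_ig_i$, and let $M$ be the entrywise absolute value of $GV\T+VG\T$. Then $\|g\|=1$, $\|d\|\le1$, $\sum_id_i\le F$ and $\|M\|_F\le1$. By \eqref{four},
\begin{equation}\label{split}
\sum_jN_{ij}X_{kj}\le\xi_{ik}+d_k,\qquad\xi_{ik}:=d_i+M_{ik}.
\end{equation}
Put $\gamma_i:=g_i+\|M\T e_i\|$ and $\alpha_i:=\sqrt n\,s_i\gamma_i$. Then $\|\gamma\|\le2$, and $\sum_k\xi_{ik}^2\le\alpha_i^2$ because $\sqrt n\,s_i\ge1$. We sum \eqref{split} over $k$. We also sum its squares over $k$, dropping the nonnegative cross terms on the left. This gives
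\begin{equation}\label{rows}
\sum_jN_{ij}\le\sqrt n\,\alpha_i+F,\qquad\sum_jN_{ij}^2t_j^2\le(\alpha_i+1)^2.
\end{equation}
By transposition, there is $\gamma'\ge0$ with $\|\gamma'\|\le2$ such that, for $\beta_j:=\sqrt n\,t_j\gamma_j'$,
\begin{equation}\label{cols}
c_j:=\sum_iN_{ij}\le\sqrt n\,\beta_j+F,\qquad\sum_iN_{ij}^2s_i^2\le(\beta_j+1)^2.
\end{equation}

\noindent{\bf Step 2: the spectral norm.}
Call row $i$ heavy if $\alpha_i>1$, and column $j$ heavy if $\beta_j>1$. Call the other rows and columns light. This splits $N$ into four blocks.

The light-light block has row and column sums at most $2\sqrt n$, so its norm is at most $2\sqrt n$. For the heavy-heavy block, \eqref{rows} and \eqref{cols} give
\[
\sum_{i,j\ {\rm heavy}}N_{ij}^2\le\frac12\sum_{i,j\ {\rm heavy}}N_{ij}^2\Big(\frac{t_j^2}{s_i^2}+\frac{s_i^2}{t_j^2}\Big)\le2n\big(\|\gamma\|^2+\|\gamma'\|^2\big)\le16n.
\]
Let $B$ be the block of light rows and heavy columns, and let $z\ge0$ be a unit vector. By \eqref{rows}, $\sum_{l:\,t_l\ge t_j}B_{il}z_l\le t_j^{-1}\sum_lB_{il}t_lz_l\le2/t_j$. By \eqref{cols}, $c_j\le2nt_j\gamma_j'$ for heavy $j$. Therefore
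\[
\|Bz\|^2\le2\sum_{i,j}B_{ij}z_j\sum_{l:\,t_l\ge t_j}B_{il}z_l\le4\sum_{j\ {\rm heavy}}\frac{c_jz_j}{t_j}\le8n\|\gamma'\|\le16n.
\]
Since $B\ge0$, this shows $\|B\|\le4\sqrt n$. The fourth block is treated by transposition. The block diagonal and block off-diagonal parts of $N$ thus each have norm at most $4\sqrt n$, and $\|N\|\le8\sqrt n$.

\medskip\noindent{\bf Step 3: the Frobenius norm.}
Consider the pairs $(i,j)$ with $t_j\ge s_i$. Let $L_i:=\{k\,|\,\xi_{ik}\ge d_k\}$. Say that such a pair is of the first kind if $\sum_{k\in L_i}X_{kj}^2\ge t_j^2/2$, and of the second kind otherwise. For fixed $i$, \eqref{split} gives
\[
\frac{s_i^2}{2}\sum_{j:\ {\rm first\ kind}}N_{ij}^2\le\sum_{k\in L_i}\Big(\sum_jN_{ij}X_{kj}\Big)^2\le4\alpha_i^2.
\]
So the pairs of the first kind contribute at most $8n\|\gamma\|^2\le32n$ to $\|N\|_F^2$.

Let $\omega:=X\T d$, so that $\omega_j\le t_j$ and $\sum_j\omega_j\le F$. For $k\notin L_i$ we have $N_{ij}X_{kj}\le2d_k$. Multiplying by $X_{kj}$ and summing over these $k$ shows that $N_{ij}\le4\omega_j/t_j^2$ for pairs of the second kind. Such pairs in column $j$ therefore contribute at most
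\[
\min\{c_j^2,\ 4c_j\omega_j/t_j^2\}.
\]
The columns with $c_j\le2F$ contribute at most $4nF^2$ in total. All other columns satisfy $c_j\le2nt_j\gamma_j'$. Fix $\tau>0$. Among these other columns, those with $t_j\le\tau$ contribute at most $16n^2\tau^2$, and those with $t_j>\tau$ contribute at most
\[
8n\sum_{t_j>\tau}\gamma_j'\frac{\omega_j}{t_j}\le16n\Big(\sum_{t_j>\tau}\frac{\omega_j^2}{t_j^2}\Big)^{1/2}\le16n\Big(\sum_{t_j>\tau}\frac{\omega_j}{t_j}\Big)^{1/2}\le16n\sqrt{F/\tau}.
\]
For $\tau=F^{1/5}n^{-2/5}$, both of these bounds equal $16n^{6/5}F^{2/5}$. The pairs with $t_j<s_i$ are treated by transposition. Altogether, $\|N\|_F^2\le72nF^2+64n^{6/5}F^{2/5}$.
\end{proof}

For row stochastic matrices a cruder estimate already has the right order.

\begin{lemma}\label{keyrow}
Let $H$ be admissible at $X\in\Os$. Suppose that $H=N+ye\T+G$ with $N\ge0$, and that $|(HX\T)_{ii}-y_i|\le2\|G\T e_i\|$ for all $i$. Then $\|H\|_F\le9n\|G\|_F$.
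\end{lemma}
\begin{proof}
Let $g_i=\|G\T e_i\|$ and $v=v_1/(e\T v_1)$. From $Hv=0$, $v\ge0$ and $\|v\|\le1$ we get $y_i\le g_i$. Since $(HX\T)_{ii}\ge0$, it follows that $|y_i|\le2g_i$ and $(HX\T)_{ii}\le3g_i$. As $H\T X$ is positive semidefinite,
\[
\|H\T e\|=\|H\T Xe\|\le\sqrt n\,{\rm tr}(H\T X)\le3n\|G\|_F.
\]
Hence $\|N\|_F\le\|N\T e\|=\|H\T e-(e\T y)e-G\T e\|\le(5n+\sqrt n)\|G\|_F$. Finally, $\|ye\T+G\|_F\le(2\sqrt n+1)\|G\|_F$.
\end{proof}

From now on, let
\[
(C_*,C_F):=\begin{cases}\big(17\sqrt n,\ 310\,\Phi(n,r)\big)&{\rm if}\ \Omega=\Od,\\(9n,\ 9n)&{\rm if}\ \Omega=\Os.\end{cases}
\]
For $X\in\Gamma_r$, every $H\in\mathcal{N}_{\Lambda_r}(X)$ satisfies $HX\T=H\T X=0$ and so is admissible. The next result is therefore a quantitative form of \eqref{crit}, valid also at infeasible points.

\begin{proposition}\label{slope}
If $H$ is admissible at $X\in\Omega$, then $\|H\|\le C_*\,\dist(-H,\mathcal{N}_\Omega(X))$. Consequently,
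\begin{equation}\label{slopeineq}
\dist\big(0,\ \partial\|X\|_*-W_r(X)+\mathcal{N}_\Omega(X)\big)\ge1/C_*\quad{\rm for\ all}\ X\in\Omega\setminus\Gamma_r,
\end{equation}
and $\kappa_*\le C_*$.
\end{proposition}
\begin{proof}
Take any $G$ with $H-G\in-\mathcal{N}_\Omega(X)$, and represent $H-G$ as in \eqref{ncone}. If $\Omega=\Os$, then $(HX\T)_{ii}-y_i=(GX\T)_{ii}$, and Lemma \ref{keyrow} applies.

Let $\Omega=\Od$ and $z=e_i-e_k$. Since $z\T e=z\T Xe=0$ and $NX\T$ is nonnegative with zero diagonal,
\begin{equation}\label{mix}
(NX\T)_{ik}\le-z\T NX\T z=z\T(G-H)X\T z.
\end{equation}
Now $z\T HX\T z\ge0$, and the same reasoning applies to the transposes. Thus Lemma \ref{key} applies with $V=X$ and $\ell=1$, giving $\|N\|\le16\sqrt n\|G\|_F$. Since $H=PHP=P(N+G)P$, the first assertion follows.

Suppose that $\rank(X)=p>r$. By \cite{Watson}, every element of $\partial\|X\|_*-W_r(X)$ has the form $H=\sum_{r<i\le p}u_iv_i\T+Z$ with $ZX\T=Z\T X=0$ and $\|Z\|\le1$. Such an $H$ is admissible and has norm $1$, which proves \eqref{slopeineq}.

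The passage to an error bound is the standard slope argument (cf.\ \cite{AC}). Fix $X^0\in\Omega$ and $\rho>C_*$, and let $X$ minimize $\|\cdot-X^0\|_F+\rho\theta_r$ over $\Omega$. The convex function $\|\cdot\|_*-\langle W_r(X),\cdot\rangle$ majorizes $\theta_r$ and equals it at $X$. So $X$ remains a minimizer when $\theta_r$ is replaced by this function, and the distance in \eqref{slopeineq} is at most $1/\rho$. Hence $X\in\Gamma_r$ and $\|X-X^0\|_F\le\rho\theta_r(X^0)$. Let $\rho\downarrow C_*$.
\end{proof}

\begin{proposition}\label{step}
For all $X\in\Omega$ we have $\phi(X)\le C_F\|X-X^+\|_F$. Consequently, $\phi(X^+)^2\le(1-C_F^{-2})\phi(X)^2$ and $\kappa_F\le2C_F$.
\end{proposition}
\begin{proof}
The consequences follow from \eqref{decrease} and Lemma \ref{length}. Let $H=X-[X]_r$ and $G=X-X^+$. Then $H-G\in-\mathcal{N}_\Omega(X^+)$, and we represent $H-G$ as in \eqref{ncone}, now with $N\circ X^+=0$. Each row and column of $H$ is an orthogonal projection of the corresponding row or column of $X$, so its norm is no larger. If $\Omega=\Os$, then $(HX\T)_{ii}-y_i=(G(X^++H)\T)_{ii}$, and Lemma \ref{keyrow} gives the result.

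Let $\Omega=\Od$ and $F=\|X^+\|_F$. Suppose first that $\|G\|_F\le n^{-1/2}$. Inequality \eqref{mix} holds with $X^+$ in place of $X$, and
\[
-z\T H(X^+)\T z=-z\T HX\T z+z\T HG\T z\le z\T GH\T z.
\]
Together with the transposed argument, this gives \eqref{four} at $X^+$ with $V=X^++H$. Here $\|V\|\le2$. If $s_i$ is the norm of the $i$th row of $X^+$, then the $i$th row of $V$ has norm at most $2s_i+\|G\|_F\le3s_i$, and likewise for the columns. Lemma \ref{key} with $\ell=2$ and the identity $H=P(N+G)P$ yield
\begin{equation}\label{two}
\|H\|\le33\sqrt n\,\|G\|_F,\qquad\|H\|_F\le\big(1+36\sqrt n\,F+36\,n^{3/5}F^{1/5}\big)\|G\|_F.
\end{equation}

We now drop the assumption on $G$. The first inequality in \eqref{two} still holds because $\|H\|\le1$. Since $\rank(H)\le n-r$,
\begin{equation}\label{high}
\|H\|_F\le33\sqrt{n(n-r)}\,\|G\|_F.
\end{equation}
We claim that also
\begin{equation}\label{low}
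\|H\|_F\le109\big(\sqrt{nr}+n^{3/5}r^{1/10}\big)\|G\|_F.
\end{equation}
To prove this, note that $\|X\|_F^2\le r+\|H\|_F^2$, and that $\|G\|_F\le\|H\|_F$ by \eqref{decrease}.

\noindent{\bf Case 1: $\|H\|_F\le\sqrt r$.} If $\|G\|_F>n^{-1/2}$, then \eqref{low} is immediate. Otherwise it follows from \eqref{two}, since $F\le3\sqrt r$.

\noindent{\bf Case 2: $\|H\|_F>\sqrt r$.} Here $F\le3\|H\|_F$. We have $\langle H-G,J/n-X^+\rangle\ge0$ and $\langle H-G,J\rangle=0$, so $\langle H,X^+\rangle\le\langle G,X^+\rangle$. Thus
\[
\|H\|_F^2=\langle H,X^++G\rangle\le\langle G,X^++H\rangle\le4\|G\|_F\|H\|_F,
\]
and \eqref{low} holds again.

Finally, $\sqrt{nr}\le n^{3/5}r^{1/10}$ exactly when $r\le n^{1/4}$. Using \eqref{low} for $r\le n/2$ and \eqref{high} for $r>n/2$ gives $\|H\|_F\le310\,\Phi(n,r)\|G\|_F$.
\end{proof}

For rank two, a direct construction does better.

\begin{proposition}\label{ranktwo}
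$\kappa_F(\Od,2)\le1+6\sqrt n$.
\end{proposition}
\begin{proof}
Let $X\in\Od$ and $\varepsilon=\dist(X,\Lambda_2)$. Write $[X]_2=(J+ab\T)/n$ with $a,b\perp e$ and $\|a\|\|b\|\le n$. The negative part of $J+ab\T$ has Frobenius norm at most $n\varepsilon$.

Suppose that the smallest entry $a_ib_j$ of $ab\T$ is less than $-1$. Then $|a_i|=\|a\|_\infty$ or $|b_j|=\|b\|_\infty$. Otherwise, entries of $a$ and $b$ of larger modulus would have signs opposite to those of $a_i$ and $b_j$, and their product would be smaller. Say $|b_j|=\|b\|_\infty$, the other case being symmetric. Replace each $a_k$ with $a_kb_j<-1$ by $-1/b_j$. The change $\Delta a$ satisfies
\[
\|\Delta a\|\,\|b\|_\infty\le n\varepsilon.
\]
This step preserves signs and only decreases moduli, so it does not increase the negative part. It removes all negative entries of $J+ab\T$ with the sign pattern of $(a_i,b_j)$. After at most two such steps we reach $\tilde a,\tilde b$ with $J+\tilde a\tilde b\T\ge0$ and
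\[
\|\tilde a\tilde b\T-ab\T\|_F\le2n^{3/2}\varepsilon,\qquad\frac{|e\T\tilde a|}{n}\|\tilde b\|_\infty+\frac{|e\T\tilde b|}{n}\|\tilde a\|_\infty\le2\sqrt n\,\varepsilon.
\]
Hence the entries of $Z:=P\tilde a\tilde b\T P$ are at least $-1-4\sqrt n\,\varepsilon$. Also $\|Z-ab\T\|_F\le2n^{3/2}\varepsilon$ and $\|Z\|_F\le n$. So $Y:=\big(J+Z/(1+4\sqrt n\,\varepsilon)\big)/n$ lies in $\Gamma_2$, and $\|Y-[X]_2\|_F\le6\sqrt n\,\varepsilon$.
\end{proof}

\subsection{Some examples}\label{sec3.2}

The first two examples apply Lemma \ref{test} directly.

\begin{example}\label{ex1}\rm
Let $\Omega=\Od$ and $n\ge20$. Put $z_1=1$ and $z_i=-\frac1{n-1}+\frac{\epsilon_i}{3}$ for $i\ge2$, where the $\epsilon_i\in\{0,\pm1\}$ sum to zero and at most one of them vanishes. Then $z\perp e$, $\|z\|^2\ge n/9$, and $|z_i|<1$ for $i\ge2$. Let $R$ be the orthogonal projector onto an $(r-2)$-dimensional subspace of $\{e,z,e_1\}^\perp$. For small $\tau>0$, the matrix
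\[
\Xb=(J-zz\T)/n+\tau R
\]
lies in $\Od$, has rank $r$, and vanishes only at $(1,1)$.

The projection of $e_1$ onto $\ker\Xb$ is $y=e_1-e/n-z/\|z\|^2$, and $\|y-e_1\|^2\le10/n$. Take $H=E=yy\T$, $Q=e_1e_1\T$ and $D=yy\T-y_1^2zz\T$. The matrix $D$ has zero row and column sums, and $D_{11}=0$, so Lemma \ref{test} applies. Since $\|H-Q\|_F\le2\sqrt{10/n}$ and $\|y\|^2\ge1/2$, it gives $\kappa_*(\Od,r)\ge\sqrt{n/160}$.
\end{example}

\begin{example}\label{ex2}\rm
Let $\Omega=\Os$ and $m=n-2$. For small $\tau>0$, put
\[
w=e-e_1-e_2,\quad c=\tfrac12(e_1+e_2),\quad b=e_1-e_2+\tau(w-mc),\quad a=\tfrac14(0,\tau,\ldots,\tau,1)\T.
\]
Let $R$ be a matrix of rank $r-2$ with zero row and column sums, supported on rows $2,\ldots,n-1$ and columns $3,\ldots,n$, with entries of modulus less than $\tau^2/4$. Then $\Xb=ec\T+ab\T+R$ lies in $\Os$, has rank $r$, and vanishes exactly at $(1,j)$ for $j\ge3$. Its row space contains $b$ and $c$.

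With $u=(e-e_1-e_n)/m$, the vectors
\[
x=e_1-\frac{u-\tau e_n}{1-\tau},\qquad y=w-\frac{m\tau}2(e_1-e_2)
\]
satisfy $\Xb\T x=\Xb y=0$. Take $H=xy\T$, $E=e_1w\T$, $Q=E-ue\T$ and $D=-\tau^{-1}e_1(e_1-e_2)\T$. Then $D$ is a feasible direction, $\langle Q,D\rangle=0$, and $D-E=-e_1(\tau^{-1}b+mc)\T\in\mathcal{T}(\Xb)$. Moreover, $\langle H,E\rangle=m$ and $\|E\|_*=\sqrt m$. As $\tau\downarrow0$, the matrix $H-Q$ tends to $u(e_1+e_2)\T$, which has Frobenius norm $\sqrt{2/m}$. Lemma \ref{test} gives $\kappa_*(\Os,r)\ge(n-2)/\sqrt2$.
\end{example}

To separate $\kappa_F$ from $\kappa_*$, we need an error $E$ of large rank. The next lemma produces one by opening a zero block until only its diagonal vanishes. It uses the matrix $((i-j)^2)_{i,j}$ of rank at most three, familiar from the study of nonnegative rank \cite{BL}. This is where $r\ge3$ enters.

\begin{lemma}\label{amplify}
Let $r\ge3$, $m\ge2$ and $I_0=\{1,\ldots,m\}$. Let $\Xb\in\Od$ be symmetric of rank $r$, and suppose that its rows indexed by $I_0$ are identical and vanish exactly on $I_0$. Let $x\in\ker\Xb$ and $\varphi\in\mathbb{R}^n$ be such that $K:=xx\T+\varphi e\T+e\varphi\T$ is nonnegative and equals $\nu>0$ on $I_0\times I_0$. Then
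\[
\kappa_F(\Od,r)\Big(\sum_{\Xb_{ij}>0}K_{ij}^2\Big)^{1/2}\ge\nu m\sqrt{m-1}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{Z}$ be the set of zero positions of $\Xb$, with the off-diagonal positions of $I_0\times I_0$ removed. The blocks $I_0\times I_0^c$ and $I_0^c\times I_0$ of $\Xb$ are positive, and the block $I_0^c\times I_0^c$ is nonzero because $r\ge3$. So the bipartite support graph of $\Xb$ is connected.

Write $\Xb=UV\T$ with $U,V\in\mathbb{R}^{n\times r}$. The first $m$ rows of $U$ coincide, as do those of $V$, and the two common rows are nonzero and orthogonal. Replacing $(U,V)$ by $(UA,V(A^{-1})\T)$ for a suitable $A$, we may assume that they are the first and third coordinate vectors. For $i,j\le m$, replace the $i$th row of $U$ and the $j$th row of $V$ by
\[
(1,\ \delta i,\ \delta^2i^2,\ 0,\ldots,0)\qquad{\rm and}\qquad(\delta^2j^2,\ -2\delta j,\ 1,\ 0,\ldots,0).
\]
The leading block of the product becomes $(\delta^2(i-j)^2)_{i,j}$, and the block $I_0^c\times I_0^c$ is unchanged. For small $\delta>0$, the product is thus nonnegative, has rank $r$, and has zero set $\mathcal{Z}$. By Lemma \ref{scaling}(ii) in the Appendix, diagonal scaling turns it into $\Xb_\delta\in\Od$ with the same properties and with $\Xb_\delta\to\Xb$.

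Let $\chi$ be the indicator vector of $I_0$, and put
\[
E=\Diag(\chi)-\chi\chi\T/m,\qquad H=xx\T+\nu mE.
\]
Both matrices lie in $\mathcal{T}(\Xb)^\perp$. Since $\langle xx\T,E\rangle=\langle K,E\rangle=0$, we have $\langle H,E\rangle=\nu m(m-1)$, while $\|E\|_F=\sqrt{m-1}$. Let $G$ equal $K$ on the support of $\Xb$ and vanish elsewhere. The matrix $N:=K-G+\nu mE$ has leading block $\nu mI$, so it is nonnegative and supported on $\mathcal{Z}$. Hence
\[
Q:=H-G=N-\varphi e\T-e\varphi\T\in-\mathcal{N}_{\Od}(\Xb_\delta).
\]
By Lemma \ref{scaling}(i), there are $a,b$ such that
\[
D:=E-(1-1/m)\chi e\T+\Diag(a)\Xb+\Xb\Diag(b)
\]
has zero row and column sums. As $D$ vanishes on $\mathcal{Z}$, it is a feasible direction at $\Xb_\delta$, and $\langle Q,D\rangle=0$. Also $D-E\in\mathcal{T}(\Xb)$, because $e\T=e\T\Xb$.

Let $H_\delta$ and $E_\delta$ be the projections of $H$ and $D$ onto $\mathcal{T}(\Xb_\delta)^\perp$. The rank of $\Xb_\delta$ equals that of $\Xb$, so $H_\delta\to H$ and $E_\delta\to E$. Lemma \ref{test} at $\Xb_\delta$ gives $\langle H_\delta,E_\delta\rangle\le\kappa_F\|E_\delta\|_F\|H_\delta-Q\|_F$. Letting $\delta\downarrow0$ proves the claim.
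\end{proof}

In the next two examples, the indices in $I_0$ have type $0$. The other indices are divided into $q$ groups, and each group is divided into cells of types $1,2,\ldots$. The entry $\Xb_{ij}$ is zero when $i$ and $j$ lie in different groups. Otherwise it is read from a table indexed by the types of $i$ and $j$. The entries of $x$, $\varphi$ and $K$ depend only on the types.

\begin{example}\label{ex3}\rm
Let $n\ge15$ and $3\le r\le n-3$. Let $m$ be the largest integer not exceeding $\min\{n-r,n/5\}$ for which $n-m$ is even. Then $m\ge2$ and $m\asymp n-r$. Put $h=(n-m)/2$, $\eta=m/(2h)\le1/4$ and $q=\lfloor r/2\rfloor\le h$. Write $h=p_1+\dots+p_q$ with integers $1\le p_l\le2h/q$. Group $l$ has two cells, each of size $p_l$, and its table is
\[
\begin{pmatrix}
0&\frac1{4h}&\frac3{4h}\\[3pt]
\frac1{4h}&\frac{3-\eta}{8p_l}&\frac{5-3\eta}{8p_l}\\[3pt]
\frac3{4h}&\frac{5-3\eta}{8p_l}&\frac{3-9\eta}{8p_l}
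\end{pmatrix}.
\]
Direct calculation shows that $\Xb\in\Od$, and that $\Xb x=0$ when $x$ takes the values $(1,-3\eta,\eta)$ on the three types. The relation $\Xb x=0$ expresses the columns in $I_0$ through the others, of which only $2q$ are distinct. The trailing $2\times2$ block of the table has determinant $-1/(4p_l^2)$, so $\rank(\Xb)=2q$. Since $2q\le r\le2h$, Lemma \ref{raise} raises the rank to $r$.

Let $\nu=(1-\eta)^2$ and $\varphi_i=\frac12-x_i\pm\frac\nu2$, with the plus sign exactly on $I_0$. Then $K=\nu$ on $I_0\times I_0$ and $K=0$ on $I_0\times I_0^c$. For $i,j\notin I_0$,
\[
K_{ij}=(1-x_i)(1-x_j)-\nu\in[0,10\eta].
\]
Thus $\sum_{\Xb_{ij}>0}K_{ij}^2\le400\eta^2\sum_lp_l^2\le200m^2/q$, and Lemma \ref{amplify} gives
\[
\kappa_F(\Od,r)\gtrsim\sqrt{mq}\asymp\sqrt{r(n-r)}.
\]
\end{example}

\begin{example}\label{ex4}\rm
Let $3\le r\le n^{1/4}$, with $n$ larger than a suitable absolute constant. Put $q=\lfloor r/3\rfloor$. Let $m$ be the least integer with $m\ge(nq)^{2/5}$ for which $q$ divides $n-m$, and let $p=(n-m)/q-3$. Then
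\[
m\asymp(nq)^{2/5},\qquad m/q\ge n^{1/4},\qquad p\asymp n/q.
\]
Each group has three cells, of sizes $2$, $1$ and $p$. For $\varepsilon\in[0,\frac1{10}]$, let $\omega=(m/q-1-6\varepsilon)/p$ and use the table
\[
\begin{pmatrix}
0&\frac{1+5\varepsilon}{2m}&\frac\varepsilon m&\frac\omega m\\[3pt]
\frac{1+5\varepsilon}{2m}&0&\frac{1-5\varepsilon}2&0\\[3pt]
\frac\varepsilon m&\frac{1-5\varepsilon}2&4\varepsilon&0\\[3pt]
\frac\omega m&0&0&\frac{1-\omega}p
\end{pmatrix}.
\]
Then $\Xb\in\Od$. Let $x$ take the values $(1,\xi,-\lambda,-\eta)$, where
\[
\lambda=\frac{1+5\varepsilon}{1-5\varepsilon},\qquad\xi=\frac{\varepsilon(4\lambda-1)}{1-5\varepsilon},\qquad\eta=\frac\omega{1-\omega}.
\]
The entries of $\Xb x$ of types $1$, $2$ and $3$ vanish identically. Those of type $0$ vanish if and only if
\begin{equation}\label{root}
\varepsilon\lambda(4\lambda-2)=p\,\omega\eta.
\end{equation}
Uniformly in $\varepsilon$, we have $1\le\lambda\le3$, $\omega\asymp\eta\asymp m/n$ and $p\,\omega\eta\asymp m^2/(nq)\asymp(nq)^{-1/5}$. By the intermediate value theorem, \eqref{root} has a solution $\varepsilon\asymp m^2/(nq)$, which we now fix. It satisfies
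\begin{equation}\label{orders}
m\varepsilon^2\asymp1,\qquad\xi\asymp\varepsilon,\qquad\eta=O(\varepsilon),\qquad p\eta^2\asymp\varepsilon.
\end{equation}
The trailing $3\times3$ block of the table is nonsingular, so $\rank(\Xb)=3q$ as in Example \ref{ex3}. Lemma \ref{raise}, applied to one cell of type $3$, raises the rank to $r$.

Let $\varphi$ take the values $(\eta,\ \xi\eta,\ \lambda-\eta,\ 0)$. The table of $K$ is then
\[
\begin{pmatrix}
1+2\eta&\xi+\eta+\xi\eta&0&0\\
\xi+\eta+\xi\eta&\xi^2+2\xi\eta&(1-\xi)(\lambda-\eta)&0\\
0&(1-\xi)(\lambda-\eta)&\lambda^2+2\lambda-2\eta&\lambda\eta+\lambda-\eta\\
0&0&\lambda\eta+\lambda-\eta&\eta^2
\end{pmatrix},
\]
which is nonnegative for large $n$. On the support of $\Xb$, the matrix $K$ has $4mq$ entries of size $O(\varepsilon)$, $5q$ entries of size $O(1)$, and $qp^2$ entries equal to $\eta^2$. Its remaining entries there vanish. By \eqref{orders}, $\sum_{\Xb_{ij}>0}K_{ij}^2=O(q)$. Lemma \ref{amplify} now gives
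\[
\kappa_F(\Od,r)\gtrsim m^{3/2}q^{-1/2}\asymp n^{3/5}r^{1/10}.
\]
\end{example}

\noindent{\bf Proof of Theorem \ref{main}:}
The upper bounds are Propositions \ref{slope}, \ref{step} and \ref{ranktwo}. By \eqref{trivial}, it suffices to prove the lower bounds for large $n$. Recall that $\kappa_F\ge\kappa_*$. Example \ref{ex1} gives (i), and also (ii) for $r\in\{2,n-2,n-1\}$. Examples \ref{ex3} and \ref{ex4} give the remaining cases of (ii). Example \ref{ex2} gives (iii).\hfill$\Box$

\begin{remark}\rm
Lemma \ref{test} uses only points arbitrarily close to $\Gamma_r$. Hence the orders in Theorem \ref{main} do not improve if \eqref{moduli} is required only on a neighborhood of $\Gamma_r$.
\end{remark}

\section{Applications of the calmness moduli}\label{sec4}

\subsection{Exact penalty thresholds for problem \eqref{prob}}

Let $f$ be $L$-Lipschitz in the Frobenius norm on a neighborhood of $\Omega$, with Clarke subdifferential $\partial f$. We call $X\in\Omega$ \emph{stationary} for \eqref{pen} if, for some Perron SVD of $X$,
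\begin{equation}\label{stat}
0\in\partial f(X)+\rho\big[\partial\|X\|_*-W_r(X)\big]+\mathcal{N}_\Omega(X).
\end{equation}
In \cite[Theorem 3.1]{BP} and \cite[Remark 4.1]{QPL}, a local minimizer of \eqref{pen} is related to \eqref{prob} only when it is known to be feasible. For the two polytopes considered here, feasibility is automatic.

\begin{theorem}\label{penalty}
Let $\rho>17\sqrt n\,L$ if $\Omega=\Od$, and $\rho>9nL$ if $\Omega=\Os$. Then every stationary point of \eqref{pen} has rank at most $r$, and problems \eqref{prob} and \eqref{pen} have the same local and the same global minimizers. For every $2\le r<n$, these thresholds are optimal up to absolute constants, even for convex $f$ and for global minimizers alone.
\end{theorem}
\begin{proof}
At a stationary point, the distance in \eqref{slopeineq} is at most $L/\rho<1/C_*$, so the point lies in $\Gamma_r$. A local minimizer $X$ of \eqref{pen} also locally minimizes the majorant $f+\rho(\|\cdot\|_*-\langle W_r(X),\cdot\rangle)$ on $\Omega$. It is therefore stationary and hence feasible. So every local (global) minimizer of \eqref{pen} is a local (global) minimizer of \eqref{prob}.

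Conversely, we argue as in \cite{BP}. Let $X^*$ be a local (global) minimizer of \eqref{prob}, let $X\in\Omega$ be close to $X^*$ (arbitrary), and let $Y$ be a point of $\Gamma_r$ nearest to $X$. Since $\|Y-X^*\|_F\le2\|X-X^*\|_F$,
\[
f(X)+\rho\theta_r(X)\ge f(X)+L\|X-Y\|_F\ge f(Y)\ge f(X^*).
\]

Finally, if $0<\rho<\kappa_*L$, there is $X^0\in\Omega$ with $\rho\theta_r(X^0)<L\,\dist(X^0,\Gamma_r)$. For $f=L\|\cdot-X^0\|_F$, every global minimizer of \eqref{pen} is then infeasible. Optimality follows from Theorem \ref{main}.
\end{proof}

\begin{remark}\rm
For convex $f$ and $\alpha>0$, consider the proximal DC iteration of \cite{LWZ},
\[
X^{k+1}=\mathop{\arg\min}_{X\in\Omega}\Big\{f(X)+\rho\big[\|X\|_*-\langle W_r(X^k),X\rangle\big]+\frac\alpha2\|X-X^k\|_F^2\Big\}.
\]
Each step lowers the objective of \eqref{pen} by at least $\frac\alpha2\|X^{k+1}-X^k\|_F^2$, so $X^{k+1}-X^k\to0$. Limits of Perron SVDs are Perron SVDs, and hence all cluster points satisfy \eqref{stat}. Under the assumptions of Theorem \ref{penalty} they have rank at most $r$, whatever the starting point. The Lipschitz assumption covers least squares losses, but not the unmodified log-likelihood used in \cite{LWZ}.
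\end{remark}

\subsection{Global convergence of alternating projections}

\begin{theorem}\label{AP}
For every $X^0\in\Omega$, the sequence $X^{k+1}=\Pi_\Omega([X^k]_r)$ converges to some $X^\infty\in\Gamma_r$, and
\[
\|X^k-X^\infty\|_F\le2C_F\,(1-C_F^{-2})^{k/2}\,\dist(X^0,\Lambda_r)\quad{\rm for\ all}\ k\ge0.
\]
Moreover,
\[
1-\sup_{X\in\Omega\setminus\Gamma_r}\frac{\dist(X^+,\Lambda_r)}{\dist(X,\Lambda_r)}\asymp
\begin{cases}\Phi(n,r)^{-2}&{\rm if}\ \Omega=\Od\ {\rm and}\ r\ge3,\\ n^{-2}&{\rm if}\ \Omega=\Os.\end{cases}
\]
\end{theorem}
\begin{proof}
The first assertion follows from Proposition \ref{step} and Lemma \ref{length}. Write the supremum as $\sqrt{1-\lambda}$. The same two results give $C_F^{-2}\le\lambda\le4\kappa_F^{-2}$. In the stated cases $\kappa_F\asymp C_F$ by Theorem \ref{main}, and $1-\sqrt{1-\lambda}\asymp\lambda$.
\end{proof}

Taking $k=0$ shows that, in these cases, alternating projections approximate $X^0$ by a point of $\Gamma_r$ with the best possible worst-case ratio to the Eckart--Young error, up to an absolute constant.

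\section{Conclusions}

We determined the orders of the nuclear norm and Frobenius norm error bound constants for rank constraints on row stochastic and doubly stochastic matrices, for all $2\le r<n$. The underlying estimates hold at every point of the polytope, and so they also exclude infeasible local minimizers of the DC penalty and give global linear convergence of alternating projections. The absolute constants have not been optimized. Two questions remain open here: the sharp contraction factor for $\Od$ when $r=2$, and the dependence of the moduli on the marginals for general transportation polytopes.

\bigskip
\noindent{\bf\large Appendix}

\begin{alemma}\label{scaling}
Let $\Xb\in\Od$ have a connected bipartite support graph.
\begin{itemize}
\item[(i)] For every $A\in\mathbb{R}^{n\times n}$, there are $a,b$ such that $A+\Diag(a)\Xb+\Xb\Diag(b)$ has zero row and column sums.
\item[(ii)] For every $Y$ near $\Xb$, there are positive vectors $a,b$, tending to $e$ as $Y\to\Xb$, such that $\Diag(a)Y\Diag(b)$ has unit row and column sums.
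\end{itemize}
\end{alemma}
\begin{proof}
The linear map sending $(a,b)$ to the row and column sums of $\Diag(a)\Xb+\Xb\Diag(b)$ is symmetric, with quadratic form $\sum_{i,j}\Xb_{ij}(a_i+b_j)^2$. By connectedness, its kernel is spanned by $(e,-e)$. Its range is therefore the hyperplane $(e,-e)^\perp$, which contains the row and column sums of every matrix. This proves (i). The same map is the derivative in $(a,b)$, at $(e,e,\Xb)$, of the row and column sums of $\Diag(a)Y\Diag(b)$. Viewing these sums as elements of that hyperplane, we obtain (ii) from the implicit function theorem.
\end{proof}

\begin{alemma}\label{raise}
Let $\Xb\in\Od$ be symmetric, and let $x\in\ker\Xb$. Let $S_1,\ldots,S_l$ be disjoint index sets such that, for each $i$, the rows of $\Xb$ in $S_i$ coincide, $x$ is constant on $S_i$, and $\Xb>0$ on $S_i\times S_i$. For any integer $0\le s\le\sum_i(|S_i|-1)$, one can raise the rank of $\Xb$ by $s$ by changing only the blocks $S_i\times S_i$, while keeping symmetry, membership in $\Od$, the support, and the relation $\Xb x=0$.
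\end{alemma}
\begin{proof}
Choose orthonormal vectors $z^1,\ldots,z^s$, each with zero sum and supported on a single $S_i$. They lie in $\ker\Xb$ and are orthogonal to $e$ and $x$. Add $\tau\sum_jz^j(z^j)\T$ to $\Xb$ for a small $\tau>0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality, Math. Oper. Res., 35 (2010), 438--457.
\bibitem{AC} D. Az\'e and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, ESAIM Control Optim. Calc. Var., 10 (2004), 409--425.
\bibitem{BL} L. B. Beasley and T. J. Laffey, Real rank versus nonnegative rank, Linear Algebra Appl., 431 (2009), 2330--2335.
\bibitem{BP} S. Bi and S. Pan, Error bounds for rank constrained optimization problems and applications, Oper. Res. Lett., 44 (2016), 336--341; arXiv:1603.07070.
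\bibitem{Bud} S. Budzinskiy, Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors, arXiv:2308.16097.
\bibitem{GS} Y. Gao and D. Sun, A majorized penalty approach for calibrating rank constrained correlation matrix problems, technical report, National University of Singapore, 2010.
\bibitem{LLM} A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, Found. Comput. Math., 9 (2009), 485--513.
\bibitem{LWZ} X. Li, M. Wang and A. Zhang, Estimation of Markov chain via rank-constrained likelihood, Proc. ICML, 2018; arXiv:1804.00795.
\bibitem{Luke} D. R. Luke, Prox-regularity of rank constraint sets and implications for algorithms, J. Math. Imaging Vision, 47 (2013), 231--238.
\bibitem{Mirsky} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math., 11 (1960), 50--59.
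\bibitem{QPL} Y. Qian, S. Pan and Y. Liu, Calmness of partial perturbation to composite rank constraint systems and its applications, arXiv preprint, February 2021.
\bibitem{SN} G.-J. Song and M. K. Ng, Nonnegative low rank matrix approximation for nonnegative matrices, arXiv:1912.06836.
\bibitem{WXL} J. Wang, N. Xiao and X. Liu, Exact smooth penalty method for bounded-rank optimization problem coupled with equality constraints, arXiv:2612.16257.
\bibitem{Watson} G. A. Watson, Characterization of the subdifferential of some matrix norms, Linear Algebra Appl., 170 (1992), 33--45.
\bibitem{YCO} Z. Yang, J. Corander and E. Oja, Low-rank doubly stochastic matrix decomposition for cluster analysis, J. Mach. Learn. Res., 17 (2016), no.\ 187.
\end{thebibliography}

\end{document}
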